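# Many-body composition laws for trace-form entropies with analytic deformed logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the entropy of $n+1$ independent systems is a function of the entropies of their proper subsystems, and call the least such $n$ the order of the entropy. For trace-form entropies $-\sum_i p_i\Lambda(p_i)$, with $\Lambda$ analytic on $(0,1)$ and subject to the usual boundary conditions, the order is finite exactly when $x\Lambda'(x)$ solves a homogeneous Euler differential equation. If $d$ is the least order of such an equation, the order of the entropy lies between $d$ and $2d-1$, and it can be computed on identical copies of one system. It equals $d$ for every positive mixture of $d$ distinct Tsallis entropies. The two-parameter entropies of Kaniadakis, Lissia and Scarfone obey a closed rational three-body law, which does not contain the parameter $r$. Among normalized analytic logarithms that increase from $-\infty$ to $+\infty$, theirs are the only ones with a rational three-body law.

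## I. Introduction

Generalized statistical mechanics describes systems with power-law distributions by means of trace-form entropies

$$S(A)=-\sum_i p_i\,\Lambda(p_i),\tag{1.1}$$

where the $p_i$ are the probabilities of the states of the system $A$ and $\Lambda$ is a deformed logarithm. Kaniadakis, Lissia and Scarfone [1] derived from the maximum entropy principle the family

$$\ln_{\{\kappa,r\}}(x)=x^r\,\frac{x^\kappa-x^{-\kappa}}{2\kappa}.\tag{1.2}$$

The corresponding entropies $S_{\kappa,r}$ include those of Tsallis [2], Abe [3] and Kaniadakis [4], and coincide with the information measures of Sharma, Taneja and Mittal [5].

Most of these entropies are not composable: for independent systems, $S(AB)$ is not a function of $S(A)$ and $S(B)$. That property singles out the Tsallis entropies, with the Shannon entropy as a limit. Ebanks [6] studied polynomial laws, and Hotta and Joichi [7] more general ones. Uniqueness was proved by Petersen [8] for analytic, strictly convex $x\Lambda(x)$, and by Enciso and Tempesta [9] under differentiability assumptions. Recently Bom and Bessa [10] proved it for continuous unbounded entropies, testing only two uniform systems $B$.

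The known composition rules for the other entropies $S_{\kappa,r}$ either are restricted to uniform distributions [11] or involve a second functional [5,12,13]. For the $\kappa$ entropy, this functional has been expressed through the entropy of an unnormalized distribution [14].

In the present paper we show that the second functional disappears when three systems are considered. Write $S_A,S_{AB},\dots$ for the values of $S_{\kappa,r}$, and put $a=S_AS_{BC}$, $b=S_BS_{AC}$, $c=S_CS_{AB}$. Any three independent systems of nonzero entropy satisfy

$$S_{ABC}=\frac{2(ab+bc+ca)-a^2-b^2-c^2}{4\,S_AS_BS_C}+\kappa^2\,S_AS_BS_C .\tag{1.3}$$

This raises a question that does not seem to have been considered: which entropies have a composition law for three systems, or for any number of them? We answer it for analytic $\Lambda$, assuming nothing about the law. The uniqueness of the Tsallis entropy becomes the first level of an infinite hierarchy. For increasing logarithms, the second level consists of the nonoscillatory solutions of the differential-functional equation of Ref. [1], with the additive constant introduced in Ref. [15].

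Section II contains the definitions. In Sec. III we count the independent entropies of copies of one system. Section IV proves an algebraic lemma, which is used in Sec. V to reduce the general problem to copies. Three-body laws are classified in Sec. VI, and examples are worked out in Sec. VII. Section VIII collects the conclusions.

## II. Composition formalism

Throughout the paper $\Lambda$ is real analytic on $(0,1)$, continuous at $1$, not identically zero, and

$$\Lambda(1)=0,\qquad \lim_{x\to0^+}x\,\Lambda(x)=0 .\tag{2.1}$$

A system is a probability distribution on any finite number of states, and states of zero probability are discarded. The system $AB$ has the product distribution, and $A^k$ consists of $k$ independent copies of $A$.

### A. Order and rank

For systems $A_1,\dots,A_{n+1}$ put $A_I=\prod_{j\in I}A_j$. We call $S$ *$n$-composable* if $S(A_1\cdots A_{n+1})$ is a function of the numbers $S(A_I)$, where $I$ runs over the nonempty proper subsets of $\{1,\dots,n+1\}$. The function must not depend on the numbers of states, and is otherwise arbitrary. The *order* of $S$ is the least such $n\ge1$, or $\infty$ if there is none. Ordinary composability is order one.

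Introduce the Euler operator $\theta=x\,d/dx$, and set

$$V=\operatorname{span}\{\theta\Lambda,\theta^2\Lambda,\dots\},\qquad d=\dim V .\tag{2.2}$$

We call $d$ the *rank* of $S$. Thus $d\le n$ means that $P(\theta)\,\theta\Lambda=0$ for a nonzero polynomial $P$ of degree at most $n$. The rank is finite exactly when $\Lambda$ is a finite linear combination of terms $x^k(\ln x)^j$, with complex $k$ allowed. Rank one gives the multiples of the Tsallis entropies

$$S_q=\frac{Z_q-1}{1-q},\qquad Z_q(A)=\sum_ip_i^q,\qquad q>0,\tag{2.3}$$

where $S_1$ is the Shannon entropy.

To a system we attach the measure $\nu_A=\sum_ip_i\,\delta_{p_i}$ on $(0,1]$. With the multiplicative convolution $\delta_x*\delta_y=\delta_{xy}$, one has

$$S(A)=-\int\Lambda\,d\nu_A,\qquad \nu_{AB}=\nu_A*\nu_B .\tag{2.4}$$

### B. A counterexample

Analyticity cannot be replaced by smoothness and concavity. Let $\phi$ be smooth and convex on $[0,1]$, zero on $[0,1/2]$ and strictly increasing on $[1/2,1]$, with $\phi(1)=1$. The choice $\Lambda(x)=\phi(x)/x-1$ gives the concave entropy

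$$S(A)=1-\phi(p_{\max}).\tag{2.5}$$

Knowing $S(A)$ is equivalent to knowing $\max(p_{\max},1/2)$, and $p_{\max}$ is multiplicative. This entropy therefore has order one, although $\Lambda$ solves no Euler equation.

## III. Independence of the entropies of copies

In this section we show that no relation can hold among the first $d$ terms of the sequence $S(A^k)$.

**Theorem 1.** *If $n$ is a positive integer with $n\le d$, the set of vectors $(S(A),S(A^2),\dots,S(A^n))$ has nonempty interior in $\mathbb R^n$.*

We suppose that the interior is empty and deduce that $d\le n-1$. Put $h=-(x\Lambda)'=-(1+\theta)\Lambda$. For a finitely supported signed measure $\nu$ on $(0,1]$ define

$$(\mathcal T_\nu g)(x)=\int g(xy)\,d\nu(y).$$

Differentiating Eq. (1.1) gives

$$\frac{\partial S(A^k)}{\partial p_i}=k\,\big(\mathcal T_{\nu_A}^{\,k-1}h\big)(p_i).\tag{3.1}$$

By our supposition, the map $A\mapsto(S(A),\dots,S(A^n))$ is not a submersion at any interior point of any simplex. For every $A$, some nontrivial linear combination of the quantities (3.1), $1\le k\le n$, is therefore independent of $i$.

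Fix $x_0,\dots,x_n\in(0,1/(n+1))$ and consider the determinant

$$\Delta(\nu)=\det\Big[\,1,\ h(x_i),\ (\mathcal T_\nu h)(x_i),\ \dots,\ (\mathcal T_\nu^{\,n-1}h)(x_i)\Big]_{i=0,\dots,n}.\tag{3.2}$$

It is a homogeneous polynomial in $\nu$ of degree $M=n(n-1)/2$. We have just seen that $\Delta(\nu_A)=0$ whenever $n+1$ states of $A$ have the probabilities $x_0,\dots,x_n$. The difficulty is that the measure is tied to the points $x_i$, and we now separate the two.

Let $\rho=a/b$, with integers $0<a<b$, and let $y>0$ be small. A block of probability $ay$ can be divided into $a$ states of probability $y$, or into $b$ states of probability $\rho y$. For $t=0,\dots,M$, let $A_t$ consist of the states $x_0,\dots,x_n$, of $t$ blocks of the first kind, of $M-t$ blocks of the second kind, and of one state carrying the remaining probability. Then

$$\nu_{A_t}=\nu_{A_0}+t\,ay\,(\delta_y-\delta_{\rho y}).\tag{3.3}$$

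Thus $\Delta(\nu_{A_t})$ is a polynomial in $t$ of degree at most $M$ with $M+1$ zeros. Its coefficient of $t^M$ vanishes, so that

$$\Delta(\delta_y-\delta_{\rho y})=0 .\tag{3.4}$$

The left-hand side is analytic for $y\in(0,1]$, because all arguments of $h$ stay in $(0,1)$. Hence Eq. (3.4) holds also at $y=1$.

We now divide by $(-\ln\rho)^M$ and let $\rho\to1$ through rational values. The operator $\mathcal T_{\delta_1-\delta_\rho}$ is a finite difference in the variable $\ln x$, and we obtain

$$\det\big[\,1,\ h(x_i),\ \theta h(x_i),\ \dots,\ \theta^{n-1}h(x_i)\big]=0 .\tag{3.5}$$

Since the points $x_i$ are arbitrary, the functions $1,h,\dots,\theta^{n-1}h$ are linearly dependent on $(0,1/(n+1))$, and hence on $(0,1)$. So $P(\theta)h$ is constant for some $P\ne0$ of degree at most $n-1$. It follows that

$$(1+\theta)\,P(\theta)\,\theta\Lambda=0,\qquad\text{that is,}\qquad P(\theta)\,\theta\Lambda=C/x .\tag{3.6}$$

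The dilates $\Lambda(sx)$, $0<s\le1$, all solve the first equation in (3.6). They span a finite-dimensional space, which contains their pointwise limits of finite differences $\theta^k\Lambda$. By Eq. (2.1), every $g$ in this space satisfies $xg(x)\to0$ as $x\to0^+$. Therefore $C=0$ and $d\le n-1$, which proves Theorem 1.

The case $n=2$ already gives a uniqueness statement: if $S(A^2)$ is a function of $S(A)$, then $S$ is a multiple of a Tsallis entropy.

## IV. Critical sequences in a commutative algebra

To pass from copies to different systems we need an algebraic result. Let $\mathcal A$ be a commutative real algebra with unit, of finite dimension $m$. Let $\tau$ be a linear form on $\mathcal A$ for which the pairing $\tau(uv)$ is nondegenerate.

For a sequence $(x_1,\dots,x_N)$ in $\mathcal A$ put $x_I=\prod_{j\in I}x_j$, with $x_\emptyset=1$. We call the sequence *critical* if $\tau(x_I)=0$ for every proper subset $I$, including the empty one, while $\tau(x_1\cdots x_N)\neq0$. The symbol $y^{[t]}$ denotes the term $y$ repeated $t$ times.

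**Lemma.** *If $(x_1,\dots,x_N)$ is critical and $m\le2N-2$, then $x_j^{[t]}$ is critical for some $j$ and some $t\ge N$.*

This is a linear counterpart of the theorem of Savchev and Chen [16] and Yuan [17] on long zero-sum free sequences in cyclic groups. The extremal ordering used below is adapted from Ref. [16], with dimensions in place of sizes of sumsets.

The product of two subspaces will mean the span of the products of their elements. For a critical sequence define

$$W_I=\operatorname{span}\{x_K:K\subseteq I\},\qquad L_I=\operatorname{span}\{x_K:K\subsetneq I\}.$$

If $I^c$ is the complement of $I$, then

$$\tau(L_IW_{I^c})=0,\qquad x_I\notin L_I ,\tag{4.1}$$

where the second relation follows from the first and from $\tau(x_Ix_{I^c})\ne0$. Hence $\dim L_I=\dim W_I-1$, and nondegeneracy gives

$$\dim W_I+\dim W_{I^c}\le m+1 .\tag{4.2}$$

### A. Making the last terms equal

Order the terms so that

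$$\dim W_{\{1,\dots,b\}}\ge2b\qquad(0\le b\le a)\tag{4.3}$$

holds with $a$ as large as possible. We have $a\ge1$ by Eq. (4.1), and $a\le N-1$ because $m<2N$. Put $I=\{1,\dots,a\}$, $W=W_I$, $L=L_I$ and $U_k=\operatorname{span}\{1,x_k\}$.

For $k>a$, maximality gives $\dim W_{I\cup\{k\}}\le2a+1$. The space $L_{I\cup\{k\}}=W+x_kL$ then has dimension at most $2a\le\dim W$, so that $x_kL\subseteq W$. Since $L$ has codimension one in $W$, each $U_kL$ equals $L$ or $W$.

Suppose that $U_kL=L$ for all $k>a$. We claim that the products

$$(x_1\cdots x_b)(x_{a+1}\cdots x_{a+c}),\qquad 0\le b\le a,\quad 0\le c\le N-a,\tag{4.4}$$

are linearly independent. In a nontrivial relation, take the lexicographically largest pair $(b,c)$ that occurs. Multiply the relation by all the terms missing from that product, and apply $\tau$. Products with smaller $b$ give elements of $L$, because $L$ is invariant under $x_{a+1},\dots,x_N$. Products with the same $b$ and smaller $c$ give proper subproducts of the sequence. Both kinds are annihilated by $\tau$, while the leading product is not. This proves the claim.

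The claim yields $m\ge(a+1)(N-a+1)\ge2N$, contrary to the hypothesis. Therefore $U_jL=W$ for some $j>a$. If $U_kL=L$ for another $k>a$, then $U_kW=U_jU_kL=W$, which contradicts $x_kx_I\notin L_{I\cup\{k\}}$. We conclude that

$$U_kL=W\qquad\text{for every }k>a .\tag{4.5}$$

Put $y=x_{a+1}$, $U=U_{a+1}$ and $t=N-a$. Equation (4.5) gives $U_kW=U_kUL=UW$ for every $k>a$. By induction,

$$W_{\{1,\dots,a+c\}}=U^cW\qquad(0\le c\le t).\tag{4.6}$$

The proper subproducts of the sequence $(x_1,\dots,x_a,y^{[t]})$ lie in $U^{t-1}W+U^tL=U^{t-1}W$, and $\tau$ vanishes on this space by Eq. (4.6). Together with the full product they span $U^tW$, on which $\tau$ does not vanish. This new sequence is therefore critical.

### B. Removing the first terms

Assume that $(x_1,\dots,x_b,y^{[t]})$ is critical, with $1\le b\le a$ and $b+t\ge N$. We show that $x_b$ can be replaced by one or more copies of $y$.

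Let $W'$ and $L'$ be the spaces attached to the subsequence $(x_b,y^{[t]})$. Equations (4.2) and (4.3) give

$$\dim W'\le m+1-2(b-1)\le2t+1 .\tag{4.7}$$

The $2t+2$ elements $y^i$ and $x_by^i$, $0\le i\le t$, are thus dependent:

$$P(y)=x_b\,Q(y),\qquad \deg P,\ \deg Q\le t,\tag{4.8}$$

with $P$ and $Q$ not both zero. By Eq. (4.1), no subproduct is a linear combination of its own proper subproducts. This excludes both $Q=0$ and $\deg P\le\deg Q$. Hence $e=\deg P-\deg Q$ is a positive integer.

For $i\le t$ we have $y^i\in L'$. For $t<i\le t+e$, multiplying Eq. (4.8) by $y^{i-\deg P}$ expresses $y^i$ through lower powers of $y$ and the elements $x_by^l$ with $l\le i-e$. The coefficient of $x_by^{i-e}$ is not zero. By induction on $i$,

$$y^i\in L'\quad(i<t+e),\qquad y^{t+e}\in C\,x_by^t+L',\quad C\ne0 .\tag{4.9}$$

Now consider $\tau(x_Ky^i)$ with $K\subseteq\{1,\dots,b-1\}$ and $i\le t+e$. By Eq. (4.1) it vanishes if $K$ is a proper subset, since $y^i\in W'$. It also vanishes if $i<t+e$, since $y^i\in L'$. In the remaining case it equals $C\,\tau(x_1\cdots x_by^t)\ne0$.

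So $(x_1,\dots,x_{b-1},y^{[t+e]})$ is critical, and its length is still at least $N$. Repeating the step until $b=0$ proves the Lemma.

## V. Order of composability

We can now reduce composability to a property of the single sequence $S(A^k)$.

**Theorem 2.** *The entropy $S$ is $n$-composable if and only if, for all systems $A$ and $B$,*

$$S(A^k)=S(B^k)\ \text{ for }1\le k\le n\quad\Longrightarrow\quad S(A^k)=S(B^k)\ \text{ for all }k\ge1 .\tag{5.1}$$

*The order of $S$ is finite if and only if its rank $d$ is finite, and then*

$$d\le\operatorname{order}(S)\le2d-1 .\tag{5.2}$$

### A. Necessity and the lower bound

Let $S$ be $n$-composable. For $k>n$, divide $k$ copies of $A$ into $n+1$ nonempty groups. Every proper union of groups contains fewer than $k$ copies, so (5.1) follows by induction on $k$.

Condition (5.1) makes $S(A^{n+1})$ a function of $S(A),\dots,S(A^n)$. The graph of a function has empty interior. By Theorem 1, condition (5.1) therefore implies $d\le n$.

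### B. Sufficiency and the upper bound

Let $d$ be finite. Denote by $\mathcal M$ the algebra of finitely supported signed measures on $(0,1]^2$ under multiplicative convolution, and put

$$\tau(\nu)=\int\big[\Lambda(y)-\Lambda(x)\big]\,d\nu(x,y).\tag{5.3}$$

Let $\mathcal A$ be the quotient of $\mathcal M$ by the ideal of those $\nu$ for which $\tau(\nu*\nu')=0$ for all $\nu'$. The form $\tau$ passes to $\mathcal A$ and gives a nondegenerate pairing. The ideal is the annihilator of the functions

$$F_{s,s'}(x,y)=\Lambda(s'y)-\Lambda(sx),\qquad s,s'\in(0,1],$$

so $\dim\mathcal A$ is the dimension of their span.

The space $V$ is the solution space of an Euler equation, and is thus invariant under dilations. Hence

$$\Lambda(sx)-\Lambda(x)=\int_1^s(\theta\Lambda)(ux)\,\frac{du}{u}\in V .$$

All the $F_{s,s'}$ therefore lie in $\mathbb RF_{1,1}+V_x+V_y$, where the subscripts indicate the variable. If $1\in V$, then $V_x$ and $V_y$ share the constants. If $1\notin V$, then $\theta$ is invertible on $V$, so $\Lambda$ differs from an element of $V$ by a constant and $F_{1,1}\in V_x+V_y$. In both cases

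$$\dim\mathcal A\le2d .\tag{5.4}$$

Assume now that (5.1) holds, so that $d\le n$, and suppose that $S$ is not $n$-composable. Then there are two families $A_1,\dots,A_N$ and $B_1,\dots,B_N$, with $N=n+1$, whose entropies agree on all proper subsystems and differ on the total system. Let $x_j$ be the class of $\nu_{A_j}\otimes\nu_{B_j}$ in $\mathcal A$. By Eq. (2.4),

$$\tau(x_I)=S(A_I)-S(B_I),\qquad \tau(1)=0 ,\tag{5.5}$$

so $(x_1,\dots,x_N)$ is critical.

Since $\dim\mathcal A\le2d\le2N-2$, the Lemma applies. It gives $j$ and $t\ge n+1$ such that $S(A_j^k)=S(B_j^k)$ for $k<t$, but not for $k=t$. This contradicts (5.1), and the equivalence is proved.

Finally, let $x$ be the class of $\nu_A\otimes\nu_B$. By Eq. (5.4), every power of $x$ is a linear combination of $1,x,\dots,x^{2d-1}$. Since $\tau(1)=0$, condition (5.1) holds for $n=2d-1$. This completes the proof of Theorem 2.

## VI. Three-body laws

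In this section we impose further properties of a logarithm, as in Ref. [1]. Besides Eq. (2.1), we assume that $\Lambda$ is analytic and increasing on $(0,\infty)$, with $\Lambda'(1)=1$.

### A. Logarithms of rank at most two

If $d\le2$, then $(\theta-\kappa_1)(\theta-\kappa_2)\,\theta\Lambda=0$. The roots are real, since a complex conjugate pair would make $\theta\Lambda$ change sign. When $d=1$ we take the redundant root to be zero. Equation (2.1) then gives $\kappa_1,\kappa_2>-1$. Writing $\kappa_{1,2}=r\pm\kappa$ and using the conditions at $x=1$, we find

$$\Lambda(x)=\ln_{\{\kappa,r\}}(x)-\sigma\int_1^x\ln_{\{\kappa,r\}}(u)\,\frac{du}{u},\qquad r-|\kappa|>-1 .\tag{6.1}$$

Here $\sigma$ is real, and $\ln_{\{0,r\}}(x)=x^r\ln x$.

These are exactly the nonoscillatory solutions of

$$\frac{d}{dx}\big[x\Lambda(x)\big]=\lambda\,\Lambda(x/\alpha)+\eta,\qquad\alpha,\lambda>0,\tag{6.2}$$

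where nonoscillatory means a finite combination of terms $x^k(\ln x)^j$ with real $k$. Equation (6.2) was solved in Ref. [1] for $\eta=0$ and in Ref. [15] for general $\eta$. We recall the argument.

Equation (6.2) holds for some $\eta$ exactly when $\theta\Lambda$ solves it with $\eta=0$. This requires the exponents of $\theta\Lambda$, with their multiplicities, to be roots of $1+k=\lambda\alpha^{-k}$. That equation has at most two real roots counted with multiplicity, so $d\le2$. Conversely, any $\kappa_1,\kappa_2>-1$ are its roots for

$$\alpha=\left(\frac{1+\kappa_2}{1+\kappa_1}\right)^{1/(2\kappa)},\qquad\lambda=(1+\kappa_1)\,\alpha^{\kappa_1},$$

with $\alpha=e^{-1/(1+r)}$ when $\kappa=0$.

### B. Explicit laws

Put $\omega=\kappa_1\kappa_2$ and $v=(\kappa_1-\sigma)(\sigma-\kappa_2)$. There are three cases: (a) $\sigma=0$; (b) $v=0$; (c) $\sigma v\ne0$.

In case (a) we have $S=S_{\kappa,r}$. Let $G=(Z_{1+\kappa_1}+Z_{1+\kappa_2})/2$. The addition formulas of the hyperbolic functions give

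$$S_{AB}=S_AG_B+G_AS_B,\qquad G_{AB}=G_AG_B+\kappa^2S_AS_B .\tag{6.3}$$

A system of zero entropy has a single state and can be dropped from any product. Otherwise put $u_A=G_A/S_A$ and $\Pi=S_AS_BS_C$. Then

$$S_{ABC}=\Pi\,(u_Au_B+u_Bu_C+u_Cu_A+\kappa^2).\tag{6.4}$$

The quantities in Eq. (1.3) are $a=\Pi(u_B+u_C)$, $b=\Pi(u_A+u_C)$ and $c=\Pi(u_A+u_B)$, whence

$$2(ab+bc+ca)-a^2-b^2-c^2=4\Pi^2(u_Au_B+u_Bu_C+u_Cu_A).$$

This proves Eq. (1.3). Equivalently, Cayley's hyperdeterminant of the $2\times2\times2$ array of subsystem entropies, with $S_\emptyset=0$, equals $(2\kappa S_AS_BS_C)^2$.

In case (b), $\theta\Lambda$ is a single power and $S$ is a Tsallis entropy. This is case (a) again, with one root chosen to be zero.

In case (c) the rank is two. Let $E=S_{\kappa,r}\ge0$ and $T_i=S_{1+\kappa_i}$, and take first $\kappa\neq0$. Then

$$S=c_1T_1+c_2T_2,\qquad c_1=\frac{\kappa_1-\sigma}{2\kappa},\qquad c_2=\frac{\sigma-\kappa_2}{2\kappa},\tag{6.5}$$

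and $E$ is given by the same expression with $\sigma=0$. Solving for the $T_i$ gives

$$\sigma T_1=\kappa_2S+(\sigma-\kappa_2)E,\qquad\sigma T_2=\kappa_1S+(\sigma-\kappa_1)E .\tag{6.6}$$

Since $1-\kappa_iT_i$ is multiplicative, and $T_i$ is additive when $\kappa_i=0$, we have

$$J_{AB}\equiv S_{AB}-S_A-S_B=-\sum_ic_i\kappa_i\,T_i(A)T_i(B),$$

$$J_{ABC}\equiv S_{ABC}-S_{AB}-S_{AC}-S_{BC}+S_A+S_B+S_C=\sum_ic_i\kappa_i^2\,T_i(A)T_i(B)T_i(C).$$

We insert Eq. (6.6) and use $\kappa_1c_2+\kappa_2c_1=\sigma$ and $\kappa(\kappa_1c_2-\kappa_2c_1)=r\sigma-\omega$. The terms linear in $E$ cancel, leaving

$$\sigma J_{AB}=-\omega\,S_AS_B-v\,E_AE_B ,\tag{6.7}$$

$$\begin{aligned}\sigma^2J_{ABC}={}&\omega^2S_AS_BS_C+v\omega\,(S_AE_BE_C+E_AS_BE_C+E_AE_BS_C)\\&+2v\,(r\sigma-\omega)\,E_AE_BE_C .\end{aligned}\tag{6.8}$$

Both identities extend to $\kappa=0$ by continuity. Equation (6.7) gives $E_AE_B$, $E_AE_C$ and $E_BE_C$ in terms of the subsystem entropies. The quantity $E_AE_BE_C$ is the nonnegative square root of their product. Hence Eq. (6.8) is a three-body law.

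### C. Rational laws

We call the law of a 2-composable entropy *rational* if $Q\,S_{ABC}=P$ for all triples of systems, where $P$ and $Q$ are polynomials in the six subsystem entropies and $Q$ does not vanish on all triples. The laws in cases (a) and (b) are rational.

In case (c), Theorem 1 and Eq. (6.7) with $B=A$ show that the pairs $(S_A,E_A^2)$ form a set with nonempty interior. Since $E_A\ge0$, the same is true of the pairs $(S_A,E_A)$. Through Eqs. (6.7) and (6.8), a rational law thus becomes a polynomial identity in $S_A,S_B,S_C,E_A,E_B,E_C$.

Changing the signs of all three $E$'s leaves $P$ and $Q$ unchanged, so it must leave $S_{ABC}$ unchanged. This means that $r\sigma=\omega$. Conversely, when $r\sigma=\omega$ the law (6.8) is polynomial.

For $r=0$ this condition gives $\kappa=0$ and $\Lambda=\ln x-\tfrac12\sigma(\ln x)^2$, which is not increasing. For $r\ne0$ it gives

$$\Lambda(x)=\frac{x^{\kappa_1}+x^{\kappa_2}-2}{\kappa_1+\kappa_2}.\tag{6.9}$$

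This function is increasing only if $\kappa_1$ and $\kappa_2$ have the same sign, and it then has a finite limit at $0$ or at $\infty$. Together with the lower bound in Eq. (5.2), we have proved the following.

**Theorem 3.** *Let $\Lambda$ satisfy Eq. (2.1) and be analytic and increasing on $(0,\infty)$, with $\Lambda'(1)=1$.*

*(i) The entropy is 2-composable if and only if $\Lambda$ has the form (6.1), or equivalently is a nonoscillatory solution of Eq. (6.2) for some $\alpha$, $\lambda$ and $\eta$.*

*(ii) It is 2-composable with a rational law if and only if $\Lambda$ has the form (1.2) or (6.9).*

*(iii) If $\Lambda$ maps $(0,\infty)$ onto $\mathbb R$, it is 2-composable with a rational law if and only if $\Lambda$ is a $(\kappa,r)$ logarithm.*

The logarithms in (iii) are $\ln x$ and those with $|r|<|\kappa|<1+r$.

## VII. Examples

### A. Tsallis, Abe and $\kappa$ entropies

The one-parameter entropies discussed in Ref. [1] all obey the same law (1.3). One takes $2\kappa=q-1$ for the Tsallis entropy, $2\kappa=q_{\rm A}-q_{\rm A}^{-1}$ for the Abe entropy, and $2\kappa=3\gamma$ for the $\gamma$ entropy. For three copies of a system the law reads

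$$\kappa^2=\frac{4\,S(A)\,S(A^3)-3\,S(A^2)^2}{4\,S(A)^4}.\tag{7.1}$$

Thus $|\kappa|$ can be read off from three entropy values, without knowing $r$ or the distribution.

### B. Mixtures of Tsallis entropies

Let $S=\sum_{i=1}^dc_iS_{q_i}$, with $c_i>0$ and distinct $q_i>0$. This entropy is concave and has rank $d$. We show that *its order is exactly $d$*, so that every level of the hierarchy contains concave entropies.

By Theorem 2 it suffices to verify (5.1) for $n=d$. We use the classical method of counting sign changes [18]. Suppose that $S(A^k)=S(B^k)$ for $k\le d$. If one system has a single state, so has the other. Otherwise $Z_q(A)$ and $Z_q(B)$ are strictly decreasing in $q$.

Put $\epsilon_i=S_{q_i}(A)-S_{q_i}(B)$. Let $I_i$ be the closed interval, possibly a point, with ends $Z_{q_i}(A)$ and $Z_{q_i}(B)$, and let $\langle\cdot\rangle_i$ be the average over $I_i$. Then

$$S_{q_i}(A^k)-S_{q_i}(B^k)=k\,\epsilon_i\,\langle z^{k-1}\rangle_i ,\tag{7.2}$$

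also for $q_i=1$. Consequently

$$\sum_ic_i\,\epsilon_i\,\langle P\rangle_i=0\qquad\text{whenever }\deg P\le d-1 .\tag{7.3}$$

We claim that $I_i$ and $I_j$ are disjoint when $\epsilon_i\epsilon_j<0$. The interval $I_i$ lies in $(1,\infty)$, $\{1\}$ or $(0,1)$ according as $q_i<1$, $q_i=1$ or $q_i>1$. So we may assume that $q_i<q_j$ are on the same side of $1$. The difference $Z_q(A)-Z_q(B)$ then has opposite signs at $q_i$ and $q_j$. The lower end of $I_i$ and the upper end of $I_j$ thus belong to the same system, for which $Z_{q_i}>Z_{q_j}$. This proves the claim.

The union of the intervals with $\epsilon_i\neq0$ therefore has at most $d$ components, each with a definite sign. Placing a simple zero between consecutive components of opposite sign gives a polynomial $P$ of degree at most $d-1$ with $\epsilon_iP>0$ on each such $I_i$. Equation (7.3) now forces all $\epsilon_i$ to vanish, and (5.1) follows from Eq. (7.2).

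When the $Z_{q_i}$ enter with equal coefficients, a polynomial law also follows from the identity of Frobenius for sums of $d$ characters [19].

### C. Stretched exponential entropy

The entropy of Anteneodo and Plastino [20],

$$S_\xi=\sum_i\Gamma(1+\xi,-\ln p_i)-\Gamma(1+\xi),\qquad\xi>0,\tag{7.4}$$

appears as a counterexample in Ref. [1]. It has the form (1.1) with

$$-x\Lambda(x)=\Gamma(1+\xi,-\ln x)-x\,\Gamma(1+\xi),\qquad h(x)=(-\ln x)^\xi-\Gamma(1+\xi).$$

For integer $\xi$, $\Lambda$ is a polynomial of degree $\xi$ in $\ln x$, so $d=\xi$. The quantity $S_\xi(A^k)$ is a combination of moments of a sum of $k$ independent, identically distributed variables. It is thus a polynomial in $k$ of degree at most $\xi$ that vanishes at $k=0$. By Theorem 2, *the order is $\xi$*.

For noninteger $\xi$, the functions $\theta^kh$ are linearly independent and the rank is infinite. There is then *no composition law for any number of systems*.

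### D. Oscillatory entropies

The upper bound in Eq. (5.2) is attained for every even $d$. Let $l$ run over the $d$ odd integers with $|l|<d$, and put

$$s_l=1+\frac{i\pi l}{\ln2},\qquad z_l=3^{1-s_l},\qquad\chi(z)=\prod_l(z^2-z_l^2).$$

The $2d$ zeros of $\chi$ are distinct, because $\ln3/\ln2$ is irrational. The functional

$$S=\sum_l\frac{Z_{s_l}-1}{\chi'(z_l)}\tag{7.5}$$

is real, satisfies the assumptions of Sec. II, and has rank $d$.

Let $A$ and $B$ be uniform on three and six states. Then $Z_{s_l}(A)=z_l$ and $Z_{s_l}(B)=-z_l$. Since $\chi'$ is odd,

$$S(A^k)-S(B^k)=\sum_{\chi(z)=0}\frac{z^k}{\chi'(z)} .\tag{7.6}$$

By Lagrange interpolation this sum is $0$ for $k\le2d-2$ and $1$ for $k=2d-1$. Hence *the order is $2d-1$*.

## VIII. Conclusions

For analytic logarithms satisfying Eq. (2.1), a composition law exists for some number of independent systems exactly when $\Lambda$ is a finite combination of terms $x^k(\ln x)^j$. The number of systems needed is bounded on both sides in terms of the rank, and it can be determined on copies of a single system.

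Order one gives the Tsallis entropies. Among normalized increasing logarithms, order at most two gives the same family as the differential-functional equation (6.2), although no variational principle enters the definition of the order. Requiring also a rational law and a logarithm onto the whole real line leaves exactly the $(\kappa,r)$ logarithms, all governed by Eq. (1.3).

For general coefficients, Theorem 2 gives a criterion for the order but not a closed formula. We have not determined whether a concave entropy can have order larger than its rank.
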